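# A Letter-by-Letter Proof That Random Insertions Erase a Sequence

Claude

*Autonomous unpublished manuscript*

## Abstract

The SCISOR diffusion model of Baron et al. generates proteins by deleting letters from long random sequences. It rests on a theorem: after many random insertions, any fixed sequence is close in KL divergence to independent noise. The original proof counts alignments and controls their mean and variance through several asymptotic estimates. We give a short proof that counts no alignments and needs no formula for the probability of a noised sequence. We read the sequence from left to right, and observe that a position holding an original letter with probability $r$ adds only $O(r^2)$ to the divergence. Summing over positions proves the theorem in full, with the explicit rate $O(L^2\log N/N)$ for a sequence noised from length $L$ to length $N$. We also give a self-contained derivation of the SCISOR loss.

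## 1 Introduction

A diffusion model starts sampling from a simple distribution, which must approximate the endpoint of its noising process. Usually the stationary distribution plays this role. A process that only inserts letters has none, since its sequences keep growing. Baron et al. [1, Thm. 4.1] overcome this by showing that the noised sequence still approaches an independent random sequence *of the same length*.

Their proof studies the likelihood ratio of the whole sequence, which is a sum over all placements of the original letters. The terms are dependent, and most of the work goes into controlling that dependence.

We look at one position at a time. A typical position is original with probability about $L/N$. KL divergence is quadratic in such a bias, so $N$ positions should cost about $N(L/N)^2$. The chain rule turns this estimate into a proof. Our contributions are as follows.

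- We give a **short proof of the convergence theorem** (Thm. 4.1). The whole argument, including what it needs about the forward process, is App. A.1.
- The proof yields a **bound for every number of insertions**, which in the worst case is sharp up to a logarithm (Prop. 5.1).
- We give a **direct proof of the other theorem in the main text of [1]**, the training loss (Thm. 6.1).

Theorem 4.1 does not depend on the later results.

## 2 Background

Fix a sequence $X_0=X_0^{(1)}\cdots X_0^{(L)}$ over a finite alphabet $\mathcal B$. As in [1], let $\pi$ be a distribution giving every letter positive probability. Write $q_N$ for the law of $N$ independent letters from $\pi$. Logarithms are natural.

**Insertion noise** A sequence of length $n$ has $n+1$ gaps, counting both ends. At time $t$, each gap receives a new letter at rate $\beta(t)$, where $\beta$ is nonnegative and integrable. New letters are independent draws from $\pi$. Let $X_t$ be the sequence at time $t$ and $M_t$ the number of insertions so far.

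The total insertion rate depends only on the time and the current length. We can therefore write $X_t=Y_{M_t}$, where the chain $Y_0=X_0,Y_1,Y_2,\dots$ inserts one letter per step into a uniform gap and is independent of $(M_t)$. The quantity to bound is
$$D(M)=\mathrm{KL}\big(p(X_1\mid X_0,M_1=M)\,\|\,q_{L+M}\big),$$
whose first argument is the law of $Y_M$.

**KL divergence** We use three textbook facts [5, Ch. 2].

1. *Chain rule.* If $X$ has law $p$ on $\mathcal B^N$, then $\mathrm{KL}(p\|q_N)=\sum_{j=1}^N\mathbb E\,\mathrm{KL}\big(p(X^{(j)}\mid X^{(<j)})\,\|\,\pi\big)$.
2. *Convexity.* The map $\mu\mapsto\mathrm{KL}(\mu\|\pi)$ is convex.
3. *Quadratic bound.* Since $\log u\le u-1$, we have $\mathrm{KL}(\mu\|\pi)\le\sum_a\mu(a)^2/\pi(a)-1$.

## 3 Related work

**Counting alignments** The only earlier proof of the theorem that we know is that of [1]. It identifies the likelihood ratio with a normalized count of the occurrences of $X_0$ as a subsequence. It then compares the means of this count under the noised and independent laws, transfers its covariances from one law to the other, and bounds its variance.

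The same count is studied as a hidden word statistic [7, 8], and by Jeong and Pernice [9] when $L$ is proportional to $N$. The closest result is a variance bound of Janson and Szpankowski [8, Lem. 3.2], proved by an orthogonal decomposition. Combined with the likelihood ratio formula and the quadratic bound, it also implies the theorem. In hypothesis testing, such second moments are usually computed from the overlap of two independent placements [2, Props. 3.2 and 3.4]. We adapt that method in App. A.2, where it saves a logarithm.

All of these routes need the likelihood ratio of the entire sequence and an estimate of the dependence between its terms. Our proof needs neither:

- The only divergence we estimate directly is between two distributions on a single letter.
- We follow one placement of the original letters, so no overlaps or covariances arise.
- The only sum we estimate is the harmonic sum.

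**Sequential bounds on divergence** The tools are established ones. Combining the chain rule with the quadratic bound is the chi-squared method of Dai, Hoang and Tessaro [6]. The quadratic cost of a small bias underlies the square root law of covert communication [4]. Revealing hidden edit positions is a familiar device for deletion channels; see [11, Sec. 8.3] for a recent use. Generating a uniform subset from left to right is selection sampling [10, Sec. 3.4.2]. Our contribution is to apply these tools to insertion noise, where they replace the whole analysis of alignments.

## 4 Reading the noised sequence one letter at a time

The following is [1, Thm. 4.1], strengthened by a rate. When $L=0$ the two laws coincide, so we take $L\ge1$ throughout and set
$$c=\max_{1\le i\le L}\frac1{\pi(X_0^{(i)})}-1 .$$

**Theorem 4.1.** (Proof in App. A.1) *For every $M\ge0$, with $N=L+M$,*
$$D(M)\le \frac{c\,L^2(1+\log N)}{N}.$$
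*In particular, $D(M)\to0$ as $M\to\infty$.*

**Revealing the original letters** Predicting the next letter from the earlier ones is awkward, because we do not know which of them came from $X_0$. So we reveal this after reading each letter. By convexity, the extra information can only increase the terms of the chain rule.

**The cost of a position** Prediction is now easy. If a fraction $r$ of the unread positions are original, we see the next letter of $X_0$ with probability $r$, and fresh noise otherwise. This costs at most $cr^2$. With $k$ positions unread, $r$ is at most $L/k$ and has mean $L/N$. The expected cost is therefore at most $cL^2/(kN)$, and we sum over $k$.

## 5 The rate is sharp up to a logarithm

No bound that holds for all sequences can improve on the order $L^2/N$.

**Proposition 5.1.** (Proof in App. A.2)

*(a) If $X_0$ repeats a single letter, then $D(M)\ge(\tfrac12-o(1))\,cL^2/N$ as $L/N\to0$ with $\pi$ fixed.*

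*(b) For every $X_0$ and $M$, we have $D(M)\le cL^2/N$.*

Part (a) comes from the same chain rule, discarding the past where Theorem 4.1 adds to it. Part (b) is essentially contained in [8, Lem. 3.2]. We include it to show what the second moment gains.

## 6 The training loss follows from counting insertions

To generate a sequence of length $L$, SCISOR draws $M_1$ from its forward law and a sequence from $q_{L+M_1}$. For $k=M_1,\dots,1$, it then deletes one letter using a de-noiser $q_\theta(\cdot\mid\cdot,k)$. Let $q_\theta(X_0\mid L)$ be the probability that it ends at $X_0$. Put $\alpha(t)=\exp(-\int_0^t\beta(s)\,ds)$ and $\mathrm{prev}(X_t)=Y_{M_t-1}$.

**Theorem 6.1** ([1, Thm. 4.2]). (Proof in App. A.3) *With $t$ uniform on $(0,1)$, and terms with $M_t=0$ read as zero,*
$$-\log q_\theta(X_0\mid L)\le\mathbb E\,D(M_1)+\mathbb E\left[\frac{M_t\beta(t)}{1-\alpha(t)}\,\mathrm{KL}\big(p(\mathrm{prev}(X_t)\mid X_0,X_t,M_t)\,\|\,q_\theta(\mathrm{prev}(X_t)\mid X_t,M_t)\big)\right].$$

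Baron et al. obtain this from the continuous-time bound of Amin et al. [3], followed by an infinitesimal calculation of the weight. We keep the idea of conditioning on the number of insertions, but need only the usual discrete-time variational argument [12].

## 7 Conclusion

Insertions erase a sequence because the bias they leave is spread over many positions, and each position contributes only the square of its bias. Two further questions suggest themselves.

**Noise that depends on context** Baron et al. ask for forward processes whose samples look more like proteins. Our argument needs only the conditional law of the next letter, so it may help when no formula for the full likelihood is available.

**Rates for particular sequences** Our bound is governed by the rarest letter of $X_0$. We expect faster convergence when the composition of $X_0$ matches $\pi$. Capturing this would require revealing less about the original positions.

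## A Proofs

### A.1 Proof of Theorem 4.1

**Theorem 4.1** (restated). *With $N=L+M$, we have $D(M)\le cL^2(1+\log N)/N$.*

*Proof.* Write $X=Y_M$, and let $Z\subseteq\{1,\dots,N\}$ be the positions of the original letters in $X$.

**The placement.** All histories of gap choices are equally likely. They correspond one-to-one with assignments of distinct final positions to the $M$ insertions: to recover the history, undo the insertions in reverse order. Each value of $Z$ arises from $M!$ assignments. So $Z$ is a uniform $L$-subset, and given $Z$ the other positions hold independent letters from $\pi$.

Let $r_j$ be the fraction of the positions $j,\dots,N$ that lie in $Z$. Then
$$r_j\le\frac{L}{N-j+1},\qquad \mathbb E\,r_j=\frac LN. \tag{1}$$

**One letter.** Condition on the letters before position $j$ and on which of them are original. This determines $r_j$ and the next unused letter $b$ of $X_0$. (If none remains, then $r_j=0$ and $b$ may be any letter of $X_0$.) The remaining original positions form a uniform subset of $\{j,\dots,N\}$, so $X^{(j)}$ has conditional law
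$$\mu_j=(1-r_j)\,\pi+r_j\,\delta_b,$$
where $\delta_b$ is the point mass at $b$. The quadratic bound gives
$$\mathrm{KL}(\mu_j\|\pi)\le(1-r_j)^2+2r_j(1-r_j)+\frac{r_j^2}{\pi(b)}-1=r_j^2\Big(\frac1{\pi(b)}-1\Big)\le c\,r_j^2. \tag{2}$$

**The sum.** Given the earlier letters alone, $X^{(j)}$ has law $\mathbb E[\mu_j\mid X^{(<j)}]$. Apply the chain rule and convexity, then (2), then (1):
$$D(M)\le\sum_{j=1}^N\mathbb E\,\mathrm{KL}(\mu_j\|\pi)\le c\sum_{j=1}^N\mathbb E\,r_j^2\le c\sum_{j=1}^N\frac{L}{N-j+1}\cdot\frac LN\le\frac{cL^2(1+\log N)}{N}.\qquad\blacksquare$$

### A.2 Proof of Proposition 5.1

*Proof.* **The lower bound.** If $X_0$ repeats the letter $b$, every $X^{(j)}$ has marginal law $\nu_\rho=(1-\rho)\pi+\rho\,\delta_b$, where $\rho=L/N$. By convexity, each term of the chain rule is at least $f(\rho)=\mathrm{KL}(\nu_\rho\|\pi)$. We have $f(0)=f'(0)=0$ and
$$f''(0)=\sum_a\frac{(\delta_b(a)-\pi(a))^2}{\pi(a)}=c.$$
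Taylor's theorem now gives $D(M)\ge Nf(\rho)=(\tfrac12+o(1))\,cL^2/N$.

**The upper bound.** For $I=\{i_1<\dots<i_L\}$, put
$$W_I(y)=\prod_{k=1}^L\frac{\mathbf 1\{y^{(i_k)}=X_0^{(k)}\}}{\pi(X_0^{(k)})}.$$
The law of $X$ has density $R=\mathbb E_ZW_Z$ with respect to $q_N$. Let $Z'$ be an independent copy of $Z$. Given both sets, $\mathbb E_{q_N}[W_ZW_{Z'}]$ factors over positions. A position in both sets contributes at most $1+c$, and every other position contributes $1$. By Jensen's inequality,
$$e^{D(M)}\le\mathbb E\,R(X)=\mathbb E_{q_N}R^2\le\mathbb E\,(1+c)^{|Z\cap Z'|}=\mathbb E\sum_{S\subseteq Z}c^{|S|}\,\mathbf 1\{S\subseteq Z'\}.$$
For a fixed $S$ with $|S|\le L$, we have $\mathbb P(S\subseteq Z')=\prod_{i=0}^{|S|-1}\frac{L-i}{N-i}\le(L/N)^{|S|}$. The right side is therefore at most $(1+cL/N)^L\le e^{cL^2/N}$. $\blacksquare$

### A.3 Proof of Theorem 6.1

*Proof.* All forward probabilities are conditional on $X_0$. Put
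$$d_k=\mathbb E\,\mathrm{KL}\big(p(Y_{k-1}\mid Y_k)\,\|\,q_\theta(Y_{k-1}\mid Y_k,k)\big)\ge0 .$$

**A fixed number of insertions.** Factor the law of the Markov chain $Y_0,\dots,Y_m$ backwards. Restricting the model's sum over paths to those of positive forward probability and applying Jensen's inequality gives
$$-\log q_\theta(X_0\mid L,M_1=m)\le\mathbb E\log\frac{p(Y_m)\prod_{k=1}^mp(Y_{k-1}\mid Y_k)}{q_{L+m}(Y_m)\prod_{k=1}^mq_\theta(Y_{k-1}\mid Y_k,k)}=D(m)+\sum_{k=1}^md_k.$$
Averaging over $m$, with Jensen's inequality again,
$$-\log q_\theta(X_0\mid L)\le\mathbb E\,D(M_1)+\sum_{k\ge1}d_k\,\mathbb P(M_1\ge k). \tag{3}$$

**The weight.** The count $M_t$ jumps from $k-1$ to $k$ at rate $(L+k)\beta(t)$. So $P_k(t)=\mathbb P(M_t=k)$ solves
$$P_k'=(L+k)\beta P_{k-1}-(L+k+1)\beta P_k,\qquad P_{-1}=0,\quad P_k(0)=\mathbf 1\{k=0\}.$$
Substitution confirms the solution $P_k=\binom{L+k}{k}\alpha^{L+1}(1-\alpha)^k$. In particular, $(L+k)P_{k-1}=kP_k/(1-\alpha)$ wherever $\alpha<1$. Times with $\alpha=1$ can be ignored, as $\beta$ vanishes at almost all of them.

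The event $M_1\ge k$ says that the $k$th jump occurs by time $1$, so
$$\mathbb P(M_1\ge k)=\int_0^1(L+k)\beta(t)P_{k-1}(t)\,dt=\int_0^1\frac{k\,\beta(t)}{1-\alpha(t)}\,P_k(t)\,dt.$$
Insert this into (3) and exchange the sum and integral, whose terms are nonnegative. Given $M_t=k$, the pair $(\mathrm{prev}(X_t),X_t)$ has the law of $(Y_{k-1},Y_k)$. The sum in (3) is therefore the second term of the theorem. $\blacksquare$
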